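# Label-Free Target Fencing with Rigid Formation: An Exact Criterion for Isotropic Linear Regulators and a Controller for Unknown Linear Agents and Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a linear regulator combined with inter-agent repulsion fences a moving target in a rigid formation. For a stable tracking loop that acts identically on each coordinate, let $G$ be the transfer function from repulsion to position. Fencing, collision avoidance and velocity matching hold for every team size, dimension, admissible repulsion law and collision-free initial state if and only if $G(0)>0$ and the curve $G(\mathrm j\omega)$, $\omega>0$, meets the real axis at most at the origin. The positions relative to the target always converge as well if and only if, in addition, $G'(0)\ne0$. Inserting the repulsion into the internal model as proposed by Hu, Zhang and Shi creates spinning formations, so their velocity-matching theorem fails for every oscillating target. We then solve the fencing problem for an arbitrary unknown linear exosystem, possibly unstable, and for unknown heterogeneous linear second-order agents with positive definite mass matrices and stable internal dynamics. The controller uses only relative positions and a bound on the order of the exosystem.

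## 1. Introduction

Escort, patrol and convoy protection require a multi-agent system (MAS) to keep a moving target in the convex hull of its members. Early solutions of this fencing problem prescribe the neighbors and relative places of the agents [2]. Label-free solutions give all agents the same controller and let attraction to the target and mutual repulsion select the formation. They need no redesign when agents join or fail.

Label-free fencing was established for a stationary target in [3] and for a constant-velocity target in [4, 5]. Hu, Zhang and Shi [1] brought the problem into output regulation. They treated planar double integrators and a harmonic target of known frequency, inserted the repulsion into the internal model, and left higher dimensions and general exosystems for future work. Fencing of general twice differentiable trajectories by double integrators is studied in [6]. A finite-time estimator of an unknown acceleration gives label-free fencing with velocity convergence in [7]. An adaptive internal model gives enclosing with prescribed radii and angles in [8].

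These works prove sufficient conditions for particular controllers. To our knowledge, it is not known which regulators can be combined with a repulsive barrier, nor whether the formation can be made to settle when both the agents and the target are unknown. The contributions of this paper are as follows.

1. We give necessary and sufficient frequency conditions for an isotropic linear regulator to guarantee a rigid formation, and to guarantee its convergence, under all admissible repulsion laws (Theorem 3.1). Two agents in the plane already decide both questions for all teams and dimensions.

2. We show that the insertion used in [1] cannot guarantee velocity matching for any internal model of order at least two, other than the constant-velocity model (Corollary 3.1). The main theorem of [1] is false for every nonzero target frequency. For three agents and small frequencies, it fails on an open set of initial states.

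3. We construct a label-free controller for an arbitrary unknown linear exosystem with a known order bound (Theorem 3.2). It covers unknown, heterogeneous, linear second-order agents with positive definite mass matrices and stable internal dynamics, in any dimension. It needs no velocities, communication, parameter bounds or persistent excitation, and the formation converges from every collision-free initial state.

Technically, the repulsive potential is nonconvex and has an unbounded Hessian, so it cannot be dominated by a gain. Adding a potential to a negative imaginary storage function is a known remedy [9–11], and converse results based on linear test loads appear in [12, 13]. Rotation caused by mismatch or delay is also known [14, 15]. Our observation is that a spinning polygon generates a purely harmonic repulsion. Together with a breathing polygon, it detects every nonzero real value of $G(\mathrm j\omega)$, including tangencies, and this makes the criterion exact.

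The adaptive design draws on adaptive internal models [16], least-squares identification of the steady-state input [17], discounted monitoring signals [18] and gain adaptation [19]. What we add is a dissipation estimate that is independent of the barrier and of the size of the target signal. Convergence follows from a weighted version of the Łojasiewicz method [20].

Section 2 formulates the problems, Section 3 proves the results, Section 4 gives closed-form examples, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\partial=d/dt$, and $\mathrm j^2=-1$. We write $f\lesssim g$ if $f\le cg$ for a constant $c$ independent of time. Kronecker products with identity matrices are omitted.

## 2. Problem Formulation

Consider $n$ agents with positions $x_i\in\mathbb R^m$ and a target $x_d$ generated by

$$\dot\sigma=S\sigma,\qquad x_d=C_d\sigma. \tag{1}$$

Let $e_i=x_i-x_d$ and $v_i=\dot e_i$ be the relative position and velocity, and let $e$ and $v$ be the stacked vectors.

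A repulsion law consists of a safe distance $r>0$, a sensing range $R>r$ and a continuous function $\alpha:(r,\infty)\to[0,\infty)$. It is *admissible* if $\alpha$ is strictly decreasing on $(r,R]$, vanishes on $[R,\infty)$, satisfies $\int_r^R\alpha=\infty$, and is piecewise analytic. The last requirement means that there are finitely many breakpoints and each piece extends analytically across them. An example is the law of [1], $\alpha(s)=1/(s-r)-1/(R-r)$ on $(r,R]$.

With $r_{il}=\|e_i-e_l\|$, define on $\mathcal F=\{e:r_{il}>r\text{ for }i\ne l\}$

$$V(e)=\sum_{i<l}\int_{r_{il}}^\infty\alpha(s)\,ds,\qquad \eta_i=-\nabla_iV=\sum_{l\ne i}\alpha(r_{il})\frac{e_i-e_l}{r_{il}}.$$

The repulsion $\eta$ is locally Lipschitz, and

$$\sum_i\eta_i=0,\qquad e^{\mathsf T}\eta=\sum_{i<l}\alpha(r_{il})r_{il}\ge0. \tag{2}$$

For $k>0$, the function $U(e)=\frac k2\|e\|^2+V(e)$ has compact sublevel sets in $\mathcal F$.

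**Definition 2.1.** A solution achieves *rigid-formation fencing* if it exists for all $t\ge0$ and

1) the distance from $x_d$ to the convex hull of the agents tends to zero;
2) $v_i(t)\to0$ for every $i$;
3) $\inf_{t\ge0}r_{il}(t)>r$ for all $i\ne l$.

It achieves *fixed-formation fencing* if, in addition,

4) every $e_i(t)$ converges.

Claims 1)–3) are those of [1], with the safety margin taken uniformly in time. We shall see that they do not imply Claim 4).

Suppose first that identical linear agents, of any order, use identical linear time-invariant controllers with $\eta_i$ as an input. Suppose that the loop acts identically on each coordinate, and that for $\eta_i=0$ it is exponentially stable and tracks the target. Subtracting the tracking solution gives

$$\dot\xi_i=A\xi_i+B\eta_i,\qquad e_i=C\xi_i,\qquad G(s):=C(sI-A)^{-1}B, \tag{3}$$

with a real Hurwitz matrix $A$, a column $B$ and a row $C\ne0$. We call (3) an *isotropic linear regulator*. The realization need not be minimal.

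**Problem 1.** Characterize the regulators (3) that guarantee rigid-formation fencing, and those that guarantee fixed-formation fencing.

For the design problem, consider the heterogeneous agents

$$M_i\ddot x_i=u_i+D_i\dot x_i+K_ix_i+H_i\mu_i+F_i\sigma,\qquad \dot\mu_i=Z_i\mu_i+N_ix_i+F_i'\sigma, \tag{4}$$

where $\mu_i$ is an unmeasured internal state. Double integrators are a special case.

**Problem 2.** Design one dynamic controller, with inputs $e_i$ and $\eta_i$ only, that achieves fixed-formation fencing without knowing $n$ or any matrix in (1) and (4).

## 3. Main Results

Fix $k>0$ and an integer $q\ge1$, and put

$$\Lambda(s)=(s+1)^{q+2},\qquad \varpi(t)=(t+3)\ln^2(t+3).$$

Every agent runs the following controller, with the index $i$ omitted:

$$\begin{aligned}
u&=u^0+\hat g, & u^0&=\eta-ke-\gamma w,\\
w&=\chi+\gamma e, & \dot\chi&=u^0-\gamma w-\dot\gamma e,\\
\Lambda(\partial)z&=u, & \hat g&=\sum_{l=0}^{q+1}\binom{q+2}{l}z^{(l)}-\sum_{l=0}^{q-1}\theta_lz^{(l+2)},\\
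\Phi&=[z^{(1)},\dots,z^{(q+1)}], & \dot\Gamma&=-\Gamma+\Phi^{\mathsf T}\Phi,\\
\dot{\hat e}&=h:=e-\hat e, & \dot\gamma&=\varpi\gamma^{-2}\big(\|w\|^2+\|h\|^2+J\big).
\end{aligned} \tag{5}$$

Here $\theta=(\theta_0,\dots,\theta_q)$ and $J$ are the minimizer and the value of

$$\min\{\theta^{\mathsf T}\Gamma\theta:\ \theta_q=1,\ |\theta_l|\le\sqrt\gamma\ \text{ for } l<q\}. \tag{6}$$

The states are $\chi,\hat e,z,\dots,z^{(q+1)},\Gamma,\gamma$. Their initial values are arbitrary, subject to $\Gamma(0)=\Gamma(0)^{\mathsf T}>0$ and $\gamma(0)\ge1$.

**Remark 3.1.** Each agent fits a linear differential equation to its own filtered input and feeds the resulting prediction $\hat g$ forward. The signal $w$ supplies damping without a velocity measurement. After rescaling by $\sqrt\gamma$, (6) is a strongly convex quadratic program on a fixed box. Hence $\theta$ and $J$ are locally Lipschitz in $(\Gamma,\gamma)$, and closed-loop solutions are unique.

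We study the following properties.

- **P1:** Every solution satisfying C1 achieves rigid-formation fencing.
- **P2:** Every solution satisfying C1 achieves fixed-formation fencing.

The conditions are listed below.

- **C1:** $e(0)\in\mathcal F$.
- **C2:** $G(0)>0$, and $G(\mathrm j\omega)\notin\mathbb R\setminus\{0\}$ for all $\omega>0$.
- **C3:** $G'(0)\ne0$.
- **C4:** $M_i=M_i^{\mathsf T}>0$, $Z_i$ is Hurwitz, and the minimal polynomial of $S$ has degree at most $q$.

Some preliminaries are needed first.

**Lemma 3.1** ([9, 21]). *Let $A$ be Hurwitz.*

*(a) If $(A,B,C)$ is minimal and $\operatorname{Im}G(\mathrm j\omega)\le0$ for $\omega>0$, there is $P=P^{\mathsf T}>0$ with $PA+A^{\mathsf T}P\le0$ and $PA^{-1}B=-C^{\mathsf T}$.*

*(b) Let $\mathcal Q(\zeta,f)$ be a real quadratic form whose Hermitian extension is negative at $((\mathrm j\omega I-A)^{-1}B,1)$ for all $\omega\in\mathbb R\cup\{\infty\}$. Then $\mathcal Q(\zeta,f)+2\zeta^{\mathsf T}\Pi(A\zeta+Bf)$ is negative definite for some symmetric $\Pi$.*

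We also use the Łojasiewicz inequality [22]: if $U$ is $C^1$ and subanalytic near $e^*$, then $|U-U(e^*)|^\vartheta\le c\|\nabla U\|$ near $e^*$ for some $\vartheta<1$. It applies for every admissible law. The weight $\varpi$ is increasing and satisfies

$$\int_0^\infty\frac{dt}{\varpi}<\infty,\qquad \frac{\dot\varpi}{\varpi}\le\frac3{t+3},\qquad \varpi(t+\tau)\le(1+\tau)^3\varpi(t)\quad(\tau\ge0). \tag{7}$$

In particular, $\int^\infty\varpi\|v\|^2<\infty$ implies $v\in L^1$, and hence Claim 4).

**Lemma 3.2.** *Let $e(t)$, $t\ge t_0$, stay in a compact set $\mathcal K\subset\mathcal F$. Let $E$ be bounded and locally absolutely continuous, let $\mathcal D,\phi\ge0$ with $\int^\infty\varpi\phi<\infty$, and let $\beta\ge1$ be nondecreasing. Suppose that, for some $c_0>0$,*

$$\dot E\le-c_0\mathcal D+\phi,\qquad |E-U(e)|\lesssim\mathcal D,\qquad \|\nabla U(e)\|^2\lesssim\beta^2\mathcal D.$$

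*Then $\int_{t_0}^T\varpi\mathcal D\,dt\lesssim\beta(T)^{5/2}$.*

*Proof.* The first inequality shows that $\mathcal D$ is integrable and $E$ converges. Subtract the limit from both $E$ and $U$. Then $E(T)\ge-\int_T^\infty\phi$, so $\varpi E$ is bounded below.

Cover $\mathcal K\cap\{U=0\}$ by finitely many Łojasiewicz neighborhoods. This gives $\vartheta\in[9/10,1)$ and $\varepsilon>0$ with $|U|^\vartheta\lesssim\|\nabla U\|$ on $\mathcal K\cap\{|U|\le\varepsilon\}$. For large $t$ it follows that $|E|^{2\vartheta}\lesssim\beta^2\mathcal D$. Indeed, if $\mathcal D$ is below a suitable constant, then $|U|\le\varepsilon$ and $|E|^{2\vartheta}\lesssim|U|^{2\vartheta}+\mathcal D$. Otherwise the boundedness of $E$ suffices.

Young's inequality with exponents $2\vartheta$ and $\vartheta'=2\vartheta/(2\vartheta-1)>2$ now gives

$$\dot\varpi|E|\le\frac{c_0}2\varpi\mathcal D+c\,\beta^{2/(2\vartheta-1)}\,\varpi\,(\dot\varpi/\varpi)^{\vartheta'}.$$

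The function $\varpi(\dot\varpi/\varpi)^{\vartheta'}$ is integrable by (7), and $2/(2\vartheta-1)\le5/2$. Integrating $\partial(\varpi E)\le\dot\varpi|E|-c_0\varpi\mathcal D+\varpi\phi$ proves the claim. ∎

The analysis has four steps. Steps 1–3 concern Problem 1, and Step 4 concerns Problem 2.

### Step 1: Spinning and breathing formations

For $n,m\ge2$, identify a plane in $\mathbb R^m$ with $\mathbb C$. On the regular polygon $e_i=y\exp(2\pi\mathrm ji/n)$, the repulsion is

$$\eta_i=a(|y|)\frac{e_i}{|y|},\qquad a(\rho)=\sum_{l=1}^{n-1}\alpha\Big(2\rho\sin\frac{\pi l}n\Big)\sin\frac{\pi l}n.$$

The function $a$ is continuous and nonincreasing, and runs from $\infty$ to $0$. So for every $c>0$ there is a unique radius $\rho_c$ with $\rho_c=c\,a(\rho_c)$. The states $\xi_i=\xi_n\exp(2\pi\mathrm ji/n)$ form an invariant subspace of (3), on which

$$\dot\xi_n=A\xi_n+Ba(|y|)\,y/|y|,\qquad y=C\xi_n. \tag{8}$$

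**Lemma 3.3.** *Let $n,m\ge2$.*

*(a) If $G(\mathrm j\omega)=c>0$ for some $\omega>0$, then, for every admissible law, (3) has a solution that is a regular polygon of radius $\rho_c$ spinning at rate $\omega$.*

*(b) If P1 holds for every admissible law, then C2 holds.*

*Proof.* (a) The function $\xi_n=(\mathrm j\omega I-A)^{-1}Ba(\rho_c)\exp(\mathrm j\omega t)$ has output $y=\rho_c\exp(\mathrm j\omega t)$, so it solves (8).

(b) Take any solution. By Claim 3), $\eta$ and hence $\xi$ are bounded. By Claim 2), the limit set contains a bounded complete solution with constant $e\in\mathcal F$. For it, $e=G(0)\eta$, so $0<\|e\|^2=G(0)e^{\mathsf T}\eta$. Thus $G(0)>0$ by (2).

Positive values of $G(\mathrm j\omega)$ are excluded by (a). Suppose that $G(\mathrm j\omega)=-1/\lambda<0$. Take a collision-free polygon of radius $\rho$, and choose $R$ larger than its side and smaller than its diagonals, if any. Choose an admissible $\alpha$, affine near the side length, such that $a(\rho+s)=\rho/G(0)-\lambda s$ for small $|s|$. The periodic response to the input $\rho/G(0)-\lambda\varepsilon\cos\omega t$ is $y=\rho+\varepsilon\cos\omega t$. For small $\varepsilon>0$ this solves (8) and violates Claim 2). ∎

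### Step 2: Collision avoidance and convergence

**Lemma 3.4.** *Under C2, the following statements hold.*

*(a) $A-\lambda BC$ is Hurwitz for all $\lambda>-1/G(0)$.*

*(b) $\operatorname{Im}G(\mathrm j\omega)<0$ whenever $\omega>0$ and $G(\mathrm j\omega)\ne0$. Moreover, $G$ has relative degree at most two and no zero with $\operatorname{Re}s>0$.*

*(c) For $c>0$, the equation $G(s)=c$ has at most one root with $\operatorname{Re}s\ge0$. Such a root is real. It is simple unless $s=0$ and $G'(0)=0$, in which case it is double.*

*Proof.* We have $\det(sI-A+\lambda BC)=\det(sI-A)(1+\lambda G(s))$. By C2 this has no imaginary root for $\lambda>-1/G(0)$. Continuation from $\lambda=0$ gives (a).

Hence $G$ omits $(-\infty,0)$ on the closed right half-plane. By the open mapping theorem, it also omits $0$ on the open half-plane. So $G>0$ on $[0,\infty)$, and $\arg G\in(-\pi,\pi)$ is harmonic in the open half-plane and continuous up to the boundary away from the zeros.

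If the relative degree is $d$, following a large quarter-circle shows that $\arg G(\mathrm j\omega)\to-d\pi/2$. Thus $d\le2$. Now let $\omega$ decrease from $\infty$. By C2, $\arg G(\mathrm j\omega)$ never vanishes, and across a zero of order $l$ it drops by $l\pi$. It therefore stays negative, which proves (b).

By the maximum principle for bounded harmonic functions, $\operatorname{Im}G<0$ in the open first quadrant. So the roots in (c) are real. Write $G(s)-G(s_0)\sim b(s-s_0)^l$ at a real $s_0\ge0$. If $s_0>0$, the imaginary part is negative on a half-disc, which forces $l=1$ and $b<0$. If $s_0=0$, it is negative on a quarter-disc, which forces $l\le2$. This proves (c). ∎

**Lemma 3.5.** *For all $n$, $m$ and admissible laws, C2 implies P1, and C2 together with C3 implies P2.*

*Proof.* By (2), $\sum_i\xi_i$ decays exponentially. So Claim 1) follows once the solution is global.

We first pass to a minimal realization. Write $G=G_{\rm n}/G_{\rm d}$ with coprime polynomials. The operator $G_{\rm n}(\partial)$ maps the space of decaying exponential polynomials onto itself. Choose $\delta_i$ in this space with

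$$G_{\rm n}(\partial)\delta_i=G_{\rm d}(\partial)\,C\exp(At)\xi_i(0).$$

Then $C\exp(At)\xi_i(0)$ differs from the forced response to $\delta_i$ by a free response of a minimal realization. Hence $e$ is an output of that realization with input $f=\eta+\delta$. Let $A,B,C,\xi$ now refer to it.

Take $P$ from Lemma 3.1(a), and write $PA^{-1}+A^{-\mathsf T}P=-2L^{\mathsf T}L$. For $\zeta=A\xi+Bf$ we have $PA^{-1}\zeta=P\xi-C^{\mathsf T}f$, so

$$\zeta^{\mathsf T}P\xi-f^{\mathsf T}C\zeta=-\|L\zeta\|^2. \tag{9}$$

The Hermitian version of (9), with $f=1$ and $\zeta=\mathrm j\omega\xi$, gives

$$\|L(\mathrm j\omega I-A)^{-1}B\|^2=-\operatorname{Im}G(\mathrm j\omega)/\omega. \tag{10}$$

At $\omega=0$ the right side is read as $-G'(0)$.

*Claim 3).* For $W=\frac12\xi^{\mathsf T}P\xi+V(e)$, identity (9) gives

$$\dot W=-\|L\zeta\|^2+\delta^{\mathsf T}C\zeta. \tag{11}$$

For large $c$, the function $W_1=W-\delta^{\mathsf T}e+c$ dominates $W/2+\|e\|$, and $\dot W_1\le-\|L\zeta\|^2+\|\dot\delta\|W_1$. By Gronwall's inequality, $W$ is bounded and $L\zeta\in L^2$. So $e$ stays in a compact subset of $\mathcal F$. The repulsion and the original states are then bounded, and the solution is global.

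*Claim 2).* The function $\zeta$ is bounded and Lipschitz in time, so $L\zeta\to0$. Every sequence of time shifts tending to infinity has a subsequence along which the solution converges, locally in $C^1$, to a bounded complete solution with $\delta=0$ and $L\zeta\equiv0$.

For this limit, every entry of the nonzero polynomial vector $sL\operatorname{adj}(sI-A)B$, applied as a differential operator, annihilates $\eta$. Being bounded on $\mathbb R$, $\eta$ is a trigonometric polynomial. By (10) and C2, $G$ vanishes at each of its nonzero frequencies. Hence $e$ is constant in every such limit, which proves $v\to0$.

*Claim 4), under C3.* Take $k=1/G(0)$ in $U$, and note that $G(0)=CP^{-1}C^{\mathsf T}$. Put $\xi'=\xi-kP^{-1}C^{\mathsf T}e$, so that $C\xi'=0$. From $\xi=A^{-1}\zeta+P^{-1}C^{\mathsf T}f$ we obtain

$$W=U(e)+\tfrac12\xi'^{\mathsf T}P\xi',\qquad \|\xi'\|\lesssim\|\zeta\|,\qquad \nabla U=kCA^{-1}\zeta+\delta. \tag{12}$$

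Almost everywhere, $\dot\zeta=A\zeta+B\dot f$. Since $\eta$ is Lipschitz along the orbit, there is $\varepsilon>0$ with $\varepsilon\|\dot f\|^2\le\|C\zeta\|^2+\|\dot\delta\|^2$. By C2 and C3, (10) is positive on the compact set $\{\omega:|G(\mathrm j\omega)|^2\ge\varepsilon\}$. So, for large $c_1$, Lemma 3.1(b) applies to the form

$$\|C\zeta\|^2-c_1\|L\zeta\|^2-\varepsilon\|\dot f\|^2.$$

It yields $\partial(\zeta^{\mathsf T}\Pi\zeta)\le c_1\|L\zeta\|^2-c_2\|\zeta\|^2+\|\dot\delta\|^2$ with $c_2>0$. By (11) and (12), Lemma 3.2 applies with

$$E=W+\zeta^{\mathsf T}\Pi\zeta/c_1,\qquad \mathcal D=\|\zeta\|^2+\|\delta\|^2,\qquad \beta=1,$$

and an exponentially decaying $\phi$. Thus $\int^\infty\varpi\|v\|^2<\infty$. ∎

### Step 3: Slow rotation

We use the center manifold reduction [23, Ch. 5]. Near an equilibrium with one simple zero eigenvalue and all others stable, a smooth family of systems has a one-dimensional $C^2$ center manifold. The family is locally topologically equivalent to the product of its restriction to this manifold and a stable linear system.

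**Lemma 3.6.** *Let $n,m\ge2$, let C2 hold, and let $G'(0)=0$. Suppose that no distance in the regular polygon $e^*$ of radius $\rho_{G(0)}$ is a breakpoint of $\alpha$. Then some solution rotates through an unbounded angle and violates Claim 4).*

*Proof.* Outputs of a minimal realization are outputs of (3), so assume minimality. Work in the polygon subspace, with $k=1/G(0)$ and $e_n^*>0$. Since $k-a'>0$,

$$\nabla^2U(e^*)\ge0,\qquad \ker\nabla^2U(e^*)=\mathbb R\,\mathrm je^* \tag{13}$$

on this subspace. Let $X$ be the vector field and $\xi^*$ the equilibrium with output $e^*$. Diagonalizing $\nabla^2V(e^*)$ splits $DX(\xi^*)$ into blocks $A-\lambda BC$. One block has $\lambda=-k$, and all others have $\lambda>-k$.

By Lemma 3.4, $DX(\xi^*)$ has a double zero eigenvalue and is otherwise stable. Its kernel is $\mathbb R\,\mathrm j\xi^*$, because $\ker(A+kBC)$ is spanned by $A^{-1}B$.

Write $\xi=\exp(\mathrm j\varphi)\hat\xi$ with $\varphi=\arg e_n$. Rotational symmetry gives a smooth reduced system

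$$\dot\varphi=\Omega(\hat\xi),\qquad \dot{\hat\xi}=X(\hat\xi)-\mathrm j\Omega(\hat\xi)\hat\xi,\qquad \operatorname{Im}C\hat\xi_n=0.$$

The linearization of the $\hat\xi$-equation is $DX(\xi^*)$ modulo its kernel. It has a simple zero eigenvalue and is otherwise stable. Its null vector $\xi_0$ satisfies $DX(\xi^*)\xi_0=d\Omega(\xi_0)\,\mathrm j\xi^*$ and does not lie in $\mathbb R\,\mathrm j\xi^*$. Hence $d\Omega(\xi_0)\ne0$, and $\Omega$ is a coordinate on the center manifold. There,

$$\dot\Omega=Y(\Omega)=O(\Omega^2).$$

A zero of $Y$ is a uniform rotation, for which $e=G(\mathrm j\Omega)\eta$. In complex notation, $\sum_i\bar e_i\eta_i=\sum_{i<l}\alpha(r_{il})r_{il}$ is real and nonnegative. Therefore

$$Y(\Omega)=0\quad\Longrightarrow\quad G(\mathrm j\Omega)>0. \tag{14}$$

By C2, the only zero is $\Omega=0$. By (11)–(13) with $\delta=0$, the function $W$ is nonincreasing and has a strict local minimum at $\xi^*$ in the reduced space. So $\xi^*$ is stable there, which forces $Y(\Omega)<0$ for small $\Omega>0$.

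A solution on the center manifold with small $\Omega(0)>0$ thus tends to $\xi^*$ in the reduced space, and $\partial(1/\Omega)\lesssim1$. Hence $\Omega(t)\ge c/(1+t)$ for some $c>0$, and $\varphi(t)\to\infty$. ∎

### Step 4: Estimates for the adaptive controller

Consider (1), (4), (5) under C1 and C4, on the maximal interval $[0,T_{\max})$. Fix one agent and omit its index. Let $p$ be a monic polynomial of degree $q$ with $p(S)=0$, and let $\theta^*$ be its coefficient vector.

Call a signal a *filtered velocity* if it is the output of a proper, exponentially stable linear system with input $v$ and some initial state. For example, $h$ is one, because $\dot h=v-h$.

Let $\sigma^+$ be the spectral projection of $\sigma$ onto the eigenvalues of $S$ with nonnegative real parts. Since $Z$ is Hurwitz, a Sylvester equation gives a matrix $\Sigma$ such that $\tilde\mu=\mu-\Sigma\sigma^+$ satisfies

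$$\dot{\tilde\mu}=Z\tilde\mu+Ne+(NC_d+F')(\sigma-\sigma^+).$$

With $\psi=Ke+H\tilde\mu$, the agent becomes $M\dot v=u-g+Dv+\psi$. Here $g$ is linear in $\sigma$, so $p(\partial)g=0$, and $\dot\psi$ is a filtered velocity. Put

$$\Delta=\hat g-g+Dv+\psi,\qquad y=Mv-w.$$

Since $\dot w=u^0-\gamma w+\gamma v$, we get

$$M\dot v=-\nabla_iU-\gamma w+\Delta,\qquad \dot y=\gamma(w-v)+\Delta. \tag{15}$$

For the analysis only, define

$$\dot\nu=-\lambda\nu+\|v\|^2+\|w\|^2,\qquad \mathcal D=\|v\|^2+\|w\|^2+\nu.$$

Take $\lambda\in(0,1/2]$ smaller than the decay rates of the finitely many filters used below. Take $\nu(0)>0$ large enough that $\nu(0)\exp(-\lambda t)$ dominates the squared transients. Cauchy–Schwarz and the bound $\nu(\tau)\le\exp(\lambda(t-\tau))\nu(t)$ for $\tau\le t$ then give, for each such filtered velocity $o$,

$$\|o\|^2\lesssim\mathcal D,\qquad \int_0^t\exp(\tau-t)\,\mathcal D(\tau)\,d\tau\lesssim\nu(t). \tag{16}$$

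**Lemma 3.7.** *There are a threshold $\gamma^*$ and a function $Q$, equal to a positive definite quadratic form in $(v,w)$ plus a positive multiple of $\nu$, such that*

$$\|\Delta\|^2\lesssim\gamma\mathcal D+J,\qquad \dot Q+v^{\mathsf T}\nabla_iU\lesssim\mathcal D+J. \tag{17}$$

*Whenever $\gamma\ge\gamma^*$,*

$$J\lesssim\nu,\qquad \dot Q+v^{\mathsf T}\nabla_iU\le-\mathcal D. \tag{18}$$

*The threshold depends only on the agent, the exosystem and $p$.*

*Proof.* Split $z=z_g+z_e$, where $\Lambda(\partial)z_g=g$ with zero initial data, and split $\Phi=\Phi_g+\Phi_e$ accordingly. Up to decaying transients,

$$z_e+\psi=\frac{Ms-D}{\Lambda}v+\frac{\Lambda-1}{s\Lambda}\dot\psi,\qquad z_e^{(l)}=\frac{s^l(Ms-D)}{\Lambda}v-\frac{s^{l-1}}{\Lambda}\dot\psi\quad(1\le l\le q+1).$$

All these signals are filtered velocities. The contribution of $z_g$ to $\hat g$ is $g-\dot\Phi_g\theta$. Since $\|\theta\|^2\lesssim\gamma$, it follows that

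$$\|\Delta\|^2\lesssim\|\dot\Phi_g\theta\|^2+\gamma\mathcal D.$$

Write $|f|_t^2=\int_0^t\exp(\tau-t)\|f(\tau)\|^2d\tau$. For any constant vector $\theta$,

$$\theta^{\mathsf T}\Gamma(t)\theta=\exp(-t)\,\theta^{\mathsf T}\Gamma(0)\theta+|\Phi\theta|_t^2.$$

Fix $t\ge1$ and freeze $\theta=\theta(t)$. The function $f=\Phi_g\theta$ solves $p(\partial)\Lambda(\partial)f=0$. This solution space is finite-dimensional and translation invariant. So, with constants independent of $t$ and of the size of $g$,

$$\|\dot f(t)\|^2\lesssim\int_{t-1}^t\|f\|^2\lesssim|\Phi\theta|_t^2+|\Phi_e\theta|_t^2\lesssim J+\gamma\nu.$$

For $t\le1$, the bound $\|\dot\Phi_g\theta\|^2\le\gamma\nu$ holds after enlarging $\nu(0)$. This proves the first part of (17).

For large $\gamma$, the vector $\theta^*$ is feasible in (6). The function $\Phi_g\theta^*=\partial p(\partial)z_g$ is annihilated by $\Lambda(\partial)$, so $|\Phi_g\theta^*|_t^2=O(\exp(-t))$. Enlarging $\nu(0)$ once more, (16) gives $J\le\theta^{*\mathsf T}\Gamma\theta^*\lesssim\nu$.

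Now let $Q_0=\frac12v^{\mathsf T}Mv+\frac12y^{\mathsf T}(I+M)^{-1}y$. Along (15) the mixed terms in $v$ and $w$ cancel:

$$\dot Q_0+v^{\mathsf T}\nabla_iU=-\gamma\big[v^{\mathsf T}M(I+M)^{-1}v+w^{\mathsf T}(I+M)^{-1}w\big]+\Delta^{\mathsf T}\big[v+(I+M)^{-1}y\big].$$

By Young's inequality and the bound on $\Delta$, the right side is at most

$$-c_1\gamma(\|v\|^2+\|w\|^2)+c_2(\mathcal D+J),\qquad c_1>0.$$

When $\theta^*$ is feasible, $c_2(\mathcal D+J)\le c_3\mathcal D$. Put $Q=Q_0+c_4\nu$ with $c_4=(c_3+1)/\lambda$. Then (17) holds, and (18) holds once $\theta^*$ is feasible and $c_1\gamma\ge c_3+c_4+1$. Initial data entered only through $\nu(0)$. ∎

An agent's gain may never reach $\gamma^*$. The next lemma handles that case.

**Lemma 3.8.** *If $\gamma$ is bounded on $[0,T_{\max})$, then $\int_0^{T_{\max}}\varpi(\mathcal D+J)\,dt<\infty$.*

*Proof.* The gain law gives $\int\varpi(\|w\|^2+\|h\|^2+J)<\infty$. Put $I(T)=\int_0^T\varpi\|v\|^2$. By (7) and Fubini's theorem, $\int_0^T\varpi\mathcal D\lesssim1+I(T)$. By (15) and (17), also $\int_0^T\varpi\|\dot y\|^2\lesssim1+I(T)$.

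On an interval $\mathcal I$ of length $\tau\le1$, take a smooth bump $b\ge0$ of unit integral, supported in $\mathcal I$. Since $v=\dot h+h$,

$$\bar y:=\int by=M\int(b-\dot b)h-\int bw.$$

Also $\|y-\bar y\|_{L^2(\mathcal I)}\le\tau\|\dot y\|_{L^2(\mathcal I)}$. As $Mv=y+w$, we obtain

$$\int_{\mathcal I}\|v\|^2\le c\tau^2\int_{\mathcal I}\|\dot y\|^2+c_\tau\int_{\mathcal I}\big(\|w\|^2+\|h\|^2\big),$$

with $c$ independent of $\tau$. For $T\ge\tau$, cover $[0,T]$ by such subintervals with overlap at most two. On each of them, $\varpi$ varies by a factor of at most eight. Summation gives $I(T)\le c'\tau^2(1+I(T))+c_\tau'$. Choosing $\tau$ small shows that $I$ is bounded, and the claim follows. ∎

The main results now follow.

**Theorem 3.1.** *Fix any $n_0,m_0\ge2$. For an isotropic linear regulator (3), the following statements are equivalent.*

*(i) P1 holds for all team sizes, all dimensions and all admissible repulsion laws.*

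*(ii) P1 holds for $n_0$ agents in $\mathbb R^{m_0}$ and all admissible repulsion laws.*

*(iii) C2 holds.*

*The equivalence remains true with P2 in place of P1 and with C2 and C3 together in place of C2. Hence Problem 1 is solved.*

*Proof.* In both versions, (i) implies (ii), and (iii) implies (i) by Lemma 3.5. Statement (ii) implies C2 by Lemma 3.3(b). Suppose that C2 holds and C3 fails. A law that is affine near the side length, constructed as in Lemma 3.3(b) with any $\lambda>0$, satisfies the hypothesis of Lemma 3.6. So P2 fails for $n_0$ agents in $\mathbb R^{m_0}$. ∎

For double integrators and the target $\ddot x_d=-\omega_0^2x_d$, the controller of [1] is

$$u_i=-k_1x_i-k_2\dot x_i-k_3\epsilon_i-k_4\dot\epsilon_i+k_5\eta_i,\qquad \ddot\epsilon_i=-\omega_0^2\epsilon_i+e_i-k_5\eta_i. \tag{19}$$

Its gains are positive, and the gain condition of [1] reads $k_2=\kappa k_4$, $k_1=1+\omega_0^2+\kappa k_3$ for some $\kappa>1$. This condition makes $A$ Hurwitz [1].

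**Corollary 3.1.** *Suppose that (3) contains an internal model driven by $e_i-k_5\eta_i$, with $k_5>0$. Suppose that this model is controllable and that its characteristic polynomial $p$ has degree at least two and no root with negative real part.*

*(a) C2 can hold only if $p(s)=s^2$, and in that case C3 fails.*

*(b) If $p(\mathrm j\omega_0)=0$ with $\omega_0>0$, then P1 fails for all $n,m\ge2$ and every admissible law.*

*(c) Consider (19) with $n=3$, $m=2$, and the repulsion law and gain condition of [1]. Fix $k_3,k_4,k_5,\kappa$. For every sufficiently small $\omega_0>0$, there is a nonempty open set of initial states for which $\|v_i(t)\|\to\omega_0\rho_{k_5}>0$.*

*Proof.* Let $(\mathcal G_1,\mathcal G_2)$ be the internal model. The transfer function from $\eta_i$ to its state is $(sI-\mathcal G_1)^{-1}\mathcal G_2(G(s)-k_5)$, and it is stable. By controllability, $G-k_5$ vanishes at each root of $p$, with at least its multiplicity. Lemmas 3.4(c) and 3.3(a) now give (a) and (b).

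For (c), put $p=s^2+\omega_0^2$ and $\ell=k_4s+k_3$. Eliminating $\epsilon_i$ gives

$$\frac{k_5}{G}=1+\kappa p-\frac{(\kappa-1)p^2}{p+\ell},\qquad \operatorname{Im}\frac{k_5}{G(\mathrm j\omega)}=\frac{(\kappa-1)k_4\,\omega\,(\omega^2-\omega_0^2)^2}{|(p+\ell)(\mathrm j\omega)|^2}. \tag{20}$$

The fourth-order realization is minimal, since $p$ and $\ell$ are coprime. At $\omega_0=0$, C2 holds, $G(0)=k_5$ and $G'(0)=0$.

The proof of Lemma 3.6 uses the polygon subspace only through (13). For three planar agents, (13) holds on the whole configuration space, because

$$U=\frac k6\Big\|\sum_ie_i\Big\|^2+\sum_{i<l}\Big(\frac k6r_{il}^2+\int_{r_{il}}^\infty\alpha\Big).$$

Indeed, the centroid and the three side lengths are local coordinates modulo rotation, and each term has a nondegenerate minimum at $e^*$.

Treating $\omega_0$ as a parameter, we thus obtain a center manifold equation $\dot\Omega=Y(\Omega,\omega_0)$ for the full reduced system. Fix a small $\Omega_1>0$. Then $Y(\Omega_1,\omega_0)<0$ for small $\omega_0$, by continuity. The spinning triangle of Lemma 3.3(a) tends to $\xi^*$ as $\omega_0\to0$, so $Y(\omega_0,\omega_0)=0$. By (14) and (20), $Y(\cdot,\omega_0)$ has no zero in $(\omega_0,\Omega_1]$. This interval is therefore attracted to the spinning triangle, whose basin has nonempty interior by the center manifold reduction. ∎

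**Remark 3.2.** Part (b) contradicts Lemma 3.6 and Theorem 3.1 of [1] (arXiv numbering) for every $\omega_0>0$. The proof there infers that $e_i$ cannot be a nonconstant periodic function when $e_i-k_5\eta_i$ is constant. A spinning polygon has $e_i-k_5\eta_i\equiv0$. The fencing and collision-avoidance conclusions of [1] are unaffected.

**Remark 3.3.** By Lemma 3.4(b), C2 fails when $G$ has relative degree three or more. Thus no proper isotropic linear regulator guarantees P1 for all admissible laws once a double integrator has a first-order actuator lag, however small.

**Theorem 3.2.** *Under C4, the MAS (1), (4), (5) has property P2 for all $n$, $m$, $k>0$ and admissible repulsion laws. The limit satisfies $ke_i^*=\eta_i(e^*)$ and $\sum_ie_i^*=0$, and all gains $\gamma_i$ are bounded. If $\sigma$ is bounded, so are all states and inputs. Hence Problem 2 is solved.*

*Proof.* Call agent $i$ *high* if $\gamma_i$ reaches $\gamma_i^*$ on $[0,T_{\max})$, and *low* otherwise. Choose $t_1<T_{\max}$ after which all high agents satisfy (18). Put $E=U+\sum_iQ_i$. By Lemmas 3.7 and 3.8, for $t\ge t_1$,

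$$\dot E\le-\sum_i\mathcal D_i+\phi,\qquad \phi=c\sum_{i\ \rm low}(\mathcal D_i+J_i),\qquad \int^{T_{\max}}\varpi\phi<\infty. \tag{21}$$

So $E$ is bounded. Hence $e$ stays in a compact subset of $\mathcal F$, and $v_i,w_i,\nu_i$ are bounded.

Suppose that $T_{\max}<\infty$. For high agents, $\dot\gamma_i\lesssim\varpi\mathcal D_i$, so all gains are bounded. Then $\chi_i,\hat e_i,\mu_i$ are bounded, and so are the filter states, by the splitting $z=z_g+z_e$. Finally, $\Gamma_i$ is bounded and $\Gamma_i\ge\exp(-t)\Gamma_i(0)$. This contradicts maximality. So the solution is global and Claim 3) holds.

Put $\beta=\max_i\gamma_i$ and $\bar J_i(t)=\int_{t-1}^tJ_i$. Integrate the first equation of (15) against a fixed smooth bump of unit integral on $[t-1,t]$, moving the derivative of $v_i$ onto the bump. The oscillation of $\nabla U$ on this interval is at most $c\int_{t-1}^t\|v\|$. With (16) and (17), this yields

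$$\|\nabla U(e(t))\|^2\lesssim\beta(t)^2\sum_i\big(\nu_i(t)+\bar J_i(t)\big). \tag{22}$$

For $t\ge t_1+1$, high agents have $\bar J_i\lesssim\nu_i$. Low agents have $\int^\infty\varpi\bar J_i<\infty$, so their $\bar J_i$ may be added to $\phi$. By (21) and (22), Lemma 3.2 applies with $\mathcal D=\sum_i(\mathcal D_i+\bar J_i)$. Combining it with the gain law gives

$$\beta(T)^3\lesssim1+\int_{t_1+1}^T\varpi\mathcal D\lesssim\beta(T)^{5/2}.$$

Hence $\beta$ is bounded and $\int^\infty\varpi\mathcal D<\infty$, which proves Claim 4).

By (15), (17) and (22), the signals $\nabla U$, $v$ and $\dot v$ belong to $L^2$. So $v\to0$, which is Claim 2), and $\nabla U(e^*)=0$. Summing $ke_i^*=\eta_i(e^*)$ and using (2) gives $\sum_ie_i^*=0$, and hence Claim 1).

If $\sigma$ is bounded, then $z_g$ is bounded. The bounds used for global existence then hold uniformly in time, and they also bound $u_i$. ∎

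**Remark 3.4.** The proof also applies when each $\gamma_i$ is frozen at a value of at least $\gamma_i^*$, since every agent is then high. If $S$ is known, one may further freeze $\theta=\theta^*$ and read $J$ as $\theta^{*\mathsf T}\Gamma\theta^*$ in the proof. The result is a linear time-invariant regulator with property P2 for a general $S$ in any dimension, as asked for in [1]. Its gains do not depend on $n$, the repulsion law or the initial state.

## 4. Numerical Examples

The examples are closed-form calculations. Take the repulsion law and data of [1]:

$$n=4,\quad r=2,\quad R=10,\quad \omega_0^2=0.1,\quad k_1=2.2,\quad k_3=0.1,\quad k_4=3,\quad k_5=20.$$

The gain condition requires $k_2=33$, whereas the simulation in [1] lists $k_2=6$. Both values make $A$ Hurwitz, so Corollary 3.1(b) applies to both.

The side $\ell$ of the spinning square solves $\ell=20\big(2\alpha(\ell)+\sqrt2\,\alpha(\sqrt2\ell)\big)$, which gives $\ell\approx5.96$. Every agent then circles the target forever with relative speed $\omega_0\ell/\sqrt2\approx1.33$. For $k_2=33$ this can be checked directly. In error coordinates, take $20\eta_i=e_i$ and $\epsilon_i=-11e_i$. Both closed-loop equations reduce to $\ddot e_i=-0.1e_i$.

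For the same agents and target, consider instead the third-order regulator

$$(s^2+0.1)(s+5)\,u_i=20(s+1)^3\eta_i-(9.9s^3+9.5s^2+5s+1)\,e_i,$$

realized in observer form. The closed-loop characteristic polynomial is $(s+1)^5$, and $G(s)=20/(s+1)^2$. Thus

$$G(0)=20,\qquad \operatorname{Im}G(\mathrm j\omega)=-\frac{40\omega}{(1+\omega^2)^2},\qquad G'(0)=-40.$$

By Theorem 3.1, this regulator achieves fixed-formation fencing for every team size, dimension and collision-free initial state.

## 5. Conclusion

For isotropic linear regulators, guaranteed label-free fencing with a rigid formation is decided by one Nyquist curve, and convergence of the formation by one further derivative. The criterion identifies the spinning motions caused by driving an internal model with attraction and repulsion alone. An adaptive controller achieves a fixed formation for unknown agents of the class (4) under C4, given only a bound on the order of the exosystem. Measurement noise, input saturation and an exact criterion for anisotropic regulators are not treated here.
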